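\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Log}{\mathrm{L}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\one}{\mathtt{I}}
\newcommand{\two}{\mathtt{II}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Num}{\mathsf{Num}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Def}{\mathsf{Def}}
\newcommand{\Inv}{\mathsf{I}}
\newcommand{\f}{\mathsf{f}}

\begin{document}

\title{On Substitution in Three-Valued Modal Logics:\\Decidability and Local Tabularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On Substitution in Three-Valued Modal Logics}
\institute{}
\maketitle

\begin{abstract}
This paper asks whether one can solve for unknown formulae in the deontic and epistemic three-valued modal logics of Wang, Song and Tojo. Given finitely many sequents containing propositional letters and unknowns, does some substitution for the unknowns make all of them valid? For the epistemic semantics we answer the question over every non-empty class of Kripke frames: the problem is decidable iff the two-valued logic of the class is decidable and locally tabular. For the deontic semantics we prove the same criterion, provided that the class is pretransitive or contains, for every $n$, two worlds whose longest connecting path has length $n$. In particular, both problems are undecidable over S4 frames, already for three sequents, although the corresponding two-valued problem is decidable.

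\keywords{Three-valued logic \and Weak Kleene logic \and Modal logic \and Unification \and Local tabularity \and Undecidability.}
\end{abstract}

\section{Introduction}\label{sec.intro}

Classical logic allows us to check a finished argument, and also to complete an unfinished one. If some formulae in a list of inferences are left blank, we can decide whether the blanks may be filled so that every inference becomes valid. This is the \textit{substitution problem}, also known as unifiability with parameters. With modalities there may be infinitely many non-equivalent candidates for a blank. Nevertheless, Rybakov proved that the problem stays decidable for the basic transitive logics, among them K4, S4, S4.3 and GL~\cite{Rybakov,Jerabek}.

Weak Kleene logic adds an infectious third truth value $U$. Its effect on consequence looks mild: consistent premises yield exactly those classical conclusions which contain no new letter~\cite{BonzioPraBaldi}. Modal versions were studied by Segerberg~\cite{Segerberg} and Correia~\cite{Correia}, and lately, with external connectives, in~\cite{BonzioZamperlin,BVZ}. Wang, Song and Tojo~\cite{Wang} derive two such logics, one deontic and one epistemic, by splitting a truth value into two classical coordinates. They read $\Box$ temporally, give natural deduction systems for all frames and for S4 frames, and propose these as a lightweight alternative to multimodal logic.

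It is then natural to ask whether an unfinished argument can still be completed in these logics. Under the epistemic reading, the sequent $p\lor\neg p\Rightarrow X\lor\neg X$ says that whoever understands $p$ understands the unknown $X$. A few sequents can therefore ask for statements which are understood by agents with different vocabularies and which jointly meet a specification. We show that the epistemic substitution problem over a non-empty frame class is decidable exactly when the two-valued logic of the class is decidable and locally tabular, that is, exactly when exhaustive search works. The same holds for the deontic problem over \textit{pretransitive} or \textit{taut} classes (Definition~\ref{def.class}). This covers the frame classes of all four systems in~\cite{Wang}.

Several earlier works bear on the question. Wolter and Zakharyaschev~\cite{Wolter} used counter machines to prove unification undecidable for K and K4 with the universal modality. A recent preprint of Pawlowski~\cite{Pawlowski} proves it undecidable for K itself, which by Lemma~\ref{lem.dec} below already settles both of our problems over the class of all frames. No such transfer is available for S4, where the two-valued problem is decidable. Our proofs pass instead through unification with constant restrictions~\cite{Baader}. That two incomparable sources of information can cause undecidability is an idea familiar from distributed synthesis~\cite{Pnueli}, and our intermediate problem is a modal form of second-order unification~\cite{Goldfarb}. The main work here is to carry out the reduction with no hypothesis beyond the failure of local tabularity.

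We proceed as follows. Section~\ref{sec.pre} states the problem and proves the decidable half. Section~\ref{sec.aux} proves an auxiliary two-valued undecidability theorem. Section~\ref{sec.caseI} and Section~\ref{sec.caseII} apply it to the deontic and the epistemic case, and Section~\ref{sec.con} lists what remains open.

\section{Three-Valued Substitution Problem \&\\Auxiliary Four-Valued Interpretation}\label{sec.pre}

We first recall the definitions of~\cite{Wang}.

\begin{definition}[Language and Models]
Formulae are built from a countably infinite set of letters by $\neg$, $\land$, $\lor$ and $\Box$. A three-valued model is a Kripke frame $(S,R)$, $S\neq\emptyset$, with a valuation $V(s,p)\in\{T,U,F\}$. It is a model--II if $sRt$ and $V(s,p)\neq U$ imply $V(t,p)\neq U$.
\end{definition}

\begin{definition}[Semantics I and II]
The connectives $\neg,\land,\lor$ return $U$ if some argument is $U$, and are classical otherwise.
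\begin{itemize}
\item Semantics I uses all three-valued models. Here $\Box A$ is $U$ at $s$ iff $A$ is $U$ at some successor of $s$.
\item Semantics II uses models--II. Here $\Box A$ is $U$ at $s$ iff $A$ is $U$ at $s$.
\end{itemize}
In both, when $\Box A$ is not $U$, it is $T$ if $A$ is $T$ at all successors, and $F$ otherwise. For a frame class $\C$ and $\bullet\in\{\one,\two\}$, we write $\Gamma\vDash^\C_\bullet A$ if, in the relevant models over $\C$, $A$ is $T$ at every world where all members of $\Gamma$ are $T$.
\end{definition}

\subsubsection*{Important Note} The symbols $\to$, $\leftrightarrow$, $\oplus$ (exclusive or) and $\Diamond$ are the usual abbreviations, and $\delta A$ stands for $A\lor\neg A$. Both $\bot$ and the empty disjunction stand for $p\land\neg p$, for any letter $p$ permitted in the context. Empty conjunctions are omitted. The words ``true'' and ``false'' always refer to two-valued evaluation. Throughout, $\C$ is a fixed non-empty class of frames.

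\begin{definition}[Frame Classes]\label{def.class}
$\Log(\C)$ is the set of formulae true throughout all two-valued models over $\C$. It is locally tabular if, in each finite set of letters, there are finitely many formulae up to $\Log(\C)$-equivalence. The class $\C$ is:
\begin{itemize}
\item pretransitive, if for some $m$ all its frames satisfy $R^{m+1}\subseteq R^0\cup\dots\cup R^m$;
\item taut, if for every $n$ some frame in $\C$ has worlds $s,t$ such that $sR^nt$, while $sR^lt$ fails for all $l>n$.
\end{itemize}
\end{definition}

Let $R^*(s)$ be the set of worlds reachable from $s$ in zero or more steps. For pretransitive $\C$ we put $\blacksquare A=\bigwedge_{i\leq m}\Box^iA$ and $\blacklozenge A=\neg\blacksquare\neg A$. Then $\blacksquare A$ is true at $s$ iff $A$ is true throughout $R^*(s)$.

\begin{definition}[Substitution Problem]
A system is a finite set of sequents $\Gamma\Rightarrow A$, with $\Gamma$ finite, whose formulae may contain extra atoms called unknowns. A substitution $\sigma$ replaces unknowns by formulae without unknowns, and fixes all letters. Substitution Problem $\bullet$ over $\C$ asks whether a given system has a solution, i.e., a substitution with $\sigma\Gamma\vDash^\C_\bullet\sigma A$ for each of its sequents.
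\end{definition}

The four-valued detour of~\cite{Wang} can be written as a translation. Take a fresh letter $p'$ for each letter $p$, to carry its second coordinate. Let $A^\one$ be the conjunction of all $\Box^np'$ such that $p$ has an occurrence in $A$ under exactly $n$ boxes. Let $A^\two$ be the conjunction of all $p'$ such that $p$ occurs in $A$.

\begin{lemma}[Detour Lemma]\label{lem.detour}
Given a model for Semantics $\bullet$, take a two-valued valuation which makes each $p'$ true exactly where $p$ is not $U$, and gives $p$ its old value at those worlds. Then $A$ is $U$ exactly where $A^\bullet$ is false, and elsewhere $A$ has its two-valued value. Consequently, for finite $\Gamma$,
\begin{align*}
\Gamma\vDash^\C_\bullet A\iff\Big(\bigwedge_{B\in\Gamma}(B\land B^\bullet)\to A\land A^\bullet\Big)\in\Log(\C).
\end{align*}
\end{lemma}

\begin{proof}
Up to equivalence we have $(\neg A)^\bullet=A^\bullet$, $(A\land B)^\bullet=(A\lor B)^\bullet=A^\bullet\land B^\bullet$, $(\Box A)^\one=\Box A^\one$ and $(\Box A)^\two=A^\two$. The first claim follows by induction. For $\Box$ in Semantics II, note that if no letter of $A$ is $U$ at $s$, then none is $U$ at a successor of $s$.

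For the second claim, every two-valued valuation of the letters $p,p'$ arises from a three-valued model. In Semantics II primed letters occur outside boxes only. Thus a countermodel at $s$ remains one if each $p'$ is given everywhere its value at $s$, and it then arises from a model--II.\qed
\end{proof}

\begin{lemma}[Decidable Half]\label{lem.dec}
Let $\bullet\in\{\one,\two\}$.
\begin{enumerate}
\item $\delta A\vDash^\C_\bullet A$ iff $A\in\Log(\C)$. Hence if Substitution Problem $\bullet$ over $\C$ is decidable, so is $\Log(\C)$.
\item If $\Log(\C)$ is decidable and locally tabular, then Substitution Problem $\bullet$ over $\C$ is decidable.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.detour}, $\delta A\vDash^\C_\bullet A$ iff $(A^\bullet\to A)\in\Log(\C)$. Making all primed letters true shows that this is equivalent to $A\in\Log(\C)$.

For the second item, let $Q$ be a finite non-empty set containing the letters of the given system. A solution remains one when all letters outside $Q$ are replaced by a fixed member of $Q$, so we need only consider formulae over $Q$. Put $A\approx B$ if both $A\leftrightarrow B$ and $A^\bullet\leftrightarrow B^\bullet$ are in $\Log(\C)$. This is a decidable congruence with finitely many classes. By Lemma~\ref{lem.detour}, validity of a sequent is decidable and depends only on the classes of its formulae. Compute representatives by closing $Q$ under the connectives until no new class appears, and try all assignments of representatives to the unknowns.\qed
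\end{proof}

\section{Restricted Vocabularies \&\\Auxiliary Two-Valued Undecidability}\label{sec.aux}

Everything in this section is two-valued. Our aim is the undecidability of the following problem.

\begin{definition}[Restricted Problem]
A restricted problem consists of a formula $\Psi$, a partition of its unknowns into groups $\X_1,\dots,\X_r$, and finite non-empty sets of letters $Q_1,\dots,Q_r$, called vocabularies. A solution is a substitution $\sigma$ such that $\sigma\Psi\in\Log(\C)$ and, for $X\in\X_j$, all letters of $\sigma X$ lie in $Q_j$.
\end{definition}

We begin by showing that vocabularies let us speak about unknown connectives.

\begin{definition}[Functional Formula]
A functional formula is built from letters by $\neg,\land,\lor,\Box$ and function symbols of positive arity. An interpretation $\iota$ assigns to each $n$-ary symbol $\f$ a formula $\f^\iota(a_1,\dots,a_n)$ with no other letters, and $\Phi^\iota$ is the result of expanding all function symbols in $\Phi$ accordingly. A set interpretation on a frame assigns to $\f$ an arbitrary $n$-ary operation on sets of worlds. We say that $\Phi$ holds under it if $\Phi$ is true at all worlds for all valuations.
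\end{definition}

Every interpretation induces a set interpretation on each frame.

The next two lemmas eliminate function symbols in the manner of Ackermann~\cite{Ackermann}. Let $\Phi$ be a functional formula containing function symbols, and let $Q$ be its set of letters. By repeating last arguments, we may assume that all symbols have the same arity $n$. Take fresh letters $\bar a=\{a_1,\dots,a_n\}$, an unknown $X_\f$ for each symbol $\f$, and an unknown $Z_\tau$ for each subformula $\tau=\f(A_1,\dots,A_n)$ of $\Phi$. For a subformula $A$, let $A^*$ result from replacing the outermost such $\tau$ in $A$ by the unknowns $Z_\tau$. For $\tau$ as above, put
\begin{align*}
e_\tau=\bigwedge_{i=1}^n(a_i\leftrightarrow A_i^*).
\end{align*}
Next to $\tau$, the symbol $\f$ always denotes its head.

\begin{lemma}[Elimination, Pretransitive Classes]\label{lem.flat}
Let $\C$ be pretransitive. From $\Phi$ we can compute a restricted problem with two groups which has a solution iff $\Phi^\iota\in\Log(\C)$ for some $\iota$.
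\end{lemma}

\begin{proof}
Give the $X_\f$ vocabulary $\bar a$ and the $Z_\tau$ vocabulary $Q$, and take
\begin{align*}
\Psi=\Phi^*\land\bigwedge_\tau\big(\blacksquare e_\tau\to(X_\f\leftrightarrow Z_\tau)\big).
\end{align*}
If $\Phi^\iota\in\Log(\C)$, then $X_\f\mapsto\f^\iota$, $Z_\tau\mapsto\tau^\iota$ is a solution.

Conversely, given a solution $\sigma$, put $\f^\iota=\sigma X_\f$. In the conjunct of $\sigma\Psi$ for $\tau$, replace each $a_i$ by $\sigma A_i^*$. This does not affect $\sigma Z_\tau$ or the $\sigma A_j^*$, so the antecedent becomes valid. Hence $\sigma Z_\tau$ is equivalent to $\f^\iota(\sigma A_1^*,\dots,\sigma A_n^*)$. By induction, $\sigma A^*$ is equivalent to $A^\iota$ for every subformula $A$, and so $\Phi^\iota\in\Log(\C)$.\qed
\end{proof}

In general $\blacksquare$ is not available. We replace $\neg\blacksquare e_\tau$ by an unknown $W_\tau$, which reports a failure of $e_\tau$ nearby, and we must prevent false reports. A correct report can be supported by a relation leading step by step to the failure. Recursion along this relation has definable solutions, as in the de Jongh--Sambin fixed point theorem. On a finite set, the existence of enough such solutions forces their uniqueness, and uniqueness excludes false reports.

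\begin{lemma}[Elimination, Arbitrary Classes]\label{lem.gen}
From $\Phi$ we can compute a restricted problem with four groups such that:
\begin{enumerate}
\item if $\Phi^\iota$ is valid on all frames for some $\iota$, then the problem has a solution;
\item if the problem has a solution, then for each $(S,R)\in\C$ and each finite non-empty $G\subseteq S$, $\Phi$ holds under some set interpretation on the subframe $(G,R\cap G^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take fresh letters $g,b,c$ and further unknowns $D_\tau,W_\tau,Y_\tau$. Let $\Psi_0$ be the conjunction of $\Phi^*$ and, for all $\tau$, the formulae
\begin{align}
\neg W_\tau&\to(X_\f\leftrightarrow Z_\tau)\label{for.g1}\\
\Box\neg b&\to\neg D_\tau\label{for.g2}\\
e_\tau\land\Box(b\leftrightarrow W_\tau)&\to(D_\tau\leftrightarrow W_\tau)\label{for.g3}\\
\Box(b\leftrightarrow Y_\tau)&\to\big(c\leftrightarrow(Y_\tau\oplus D_\tau)\big).\label{for.g4}
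\end{align}
Write $A^g$ for the result of replacing every $\Box(\cdot)$ in $A$ by $\Box(g\to\cdot)$. The problem is $\Psi=(g\to\Psi_0^g)$, with the following groups and vocabularies:
\begin{align*}
X_\f&:\ \bar a\cup\{g\} & D_\tau&:\ \bar a\cup Q\cup\{g,b\}\\
Z_\tau&:\ Q\cup\{g\} & W_\tau,Y_\tau&:\ \bar a\cup Q\cup\{g,c\}.
\end{align*}

\textit{First item.} Put $\sigma_0X_\f=\f^\iota$ and $\sigma_0Z_\tau=\tau^\iota$. Let $h\geq1$ bound the modal depths of all $\f^\iota$. Fix $\tau$ and write $E=\sigma_0e_\tau$. The formula $E_j=\Diamond^j\neg E\land\bigwedge_{i<j}\Box^iE$ says that the nearest failure of $E$ is exactly $j$ steps away. Define
\begin{align*}
\Delta(b)=\bigvee_{j<h}\big(E_{j+1}\land\Diamond(E_j\land b)\big),\qquad B_0=c,\qquad B_{j+1}=c\oplus\Delta(B_j),
\end{align*}
and put $\sigma_0D_\tau=\Delta(b)$, $\sigma_0W_\tau=\bigvee_{j\leq h}E_j$ and $\sigma_0Y_\tau=B_h$. The four formulae become valid on all frames:
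\begin{itemize}
\item If $\sigma_0W_\tau$ is false, then $E$ is true within $h$ steps, which gives (\ref{for.g1}).
\item $\Delta(b)$ implies $\Diamond b$, which gives (\ref{for.g2}).
\item $\Delta(b)$ depends on $b$ only at successors, and $E_{j+1}$ implies $\Diamond E_j$. Under the antecedent of (\ref{for.g3}), both sides of its consequent are therefore equivalent to $E_1\lor\dots\lor E_h$.
\item Give a world height $j$ if it satisfies $E_j$ with $1\leq j\leq h$, and height $0$ otherwise. At height $0$, $\Delta(b)$ is false. At height $j+1$, it depends on $b$ only at height $j$. By induction $B_j$ and $B_{j+1}$ agree at all heights $\leq j$. So $B_h$ is equivalent to $c\oplus\Delta(B_h)$, which gives (\ref{for.g4}).
\end{itemize}
Thus $\sigma_0\Psi_0$ is valid on all frames, and hence so is $g\to(\sigma_0\Psi_0)^g$. The substitution sending each unknown $X$ to $(\sigma_0X)^g$ respects the vocabularies, so it is a solution.

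\textit{Second item.} Let $\sigma$ be a solution. Extend each valuation on $G$ to $S$ by making $g$ true exactly on $G$, and all letters false outside $G$. For an unknown $X$, let $[X]$ be the set of worlds of $G$ at which $\sigma X$ is then true. It depends only on the values of the letters in the vocabulary of $X$. Since $\sigma\Psi$ is valid, $\Psi_0$ is true throughout the subframe $G$ when each $X$ is read as $[X]$. Interpret $\f$ by the operation sending the values of $a_1,\dots,a_n$ to $[X_\f]$.

Fix values for $Q$, and fix $\tau=\f(A_1,\dots,A_n)$. This determines the truth set of each $A_i^*$ in $G$. Give $a_i$ that value, so that $e_\tau$ is true throughout $G$ whatever $b$ and $c$ are. For $H\subseteq G$, let $\pi(H)$ be the symmetric difference of $H$ and $[D_\tau]$, computed with $b=H$. It does not depend on $c$.

Give $c$ any value $H'\subseteq G$. As $[Y_\tau]$ does not depend on $b$, we may then set $b=[Y_\tau]$, and (\ref{for.g4}) yields $\pi([Y_\tau])=H'$. So $\pi$ maps the power set of $G$ onto itself. Since $G$ is finite, $\pi$ is injective.

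Now (\ref{for.g2}) yields $\pi(\emptyset)=\emptyset$. Setting $c=\emptyset$ and then $b=[W_\tau]$, we get $\pi([W_\tau])=\emptyset$ from (\ref{for.g3}). Hence $[W_\tau]=\emptyset$. By (\ref{for.g1}), $[Z_\tau]$ is the value of our operation for $\f$ at the truth sets of $A_1^*,\dots,A_n^*$. As this holds for every $\tau$, induction shows that each subformula $A$ has the same truth set as $A^*$. In particular, $\Phi$ is true throughout $G$.\qed
\end{proof}

Next we encode computations. A \textit{machine} $M$ has two counters and finitely many states, including an initial state $q_0$ and two halting states $q_{\rm acc}$ and $q_{\rm rej}$. Each non-halting state has exactly one instruction. It either increments a counter and goes to $q'$, or tests a counter, going to $q'$ if it is zero and otherwise decrementing it and going to $q''$. The run starts from $(q_0,0,0)$. We use the standard fact that \textit{no decidable set contains all accepting machines and no rejecting machine}. It follows by applying Minsky's simulation~\cite{Minsky} to a recursively inseparable pair of recursively enumerable sets~\cite{Rogers}.

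\begin{definition}[Machine Formula]
Fix a possibly empty tuple of letters $\bar p$. All function symbols below take $\bar p$ as further arguments, which we do not display. With letters $x,y,z$ outside $\bar p$, let $\Phi_M$ be the conjunction of
\begin{align*}
&\Zero(x)\land\Zero(y)\to\Inv_{q_0}(x,y),\qquad\neg\Inv_{q_{\rm rej}}(x,y),\\
&\Inv_q(x,y)\to\Num(x)\land\Num(y) &&\text{for every state }q,\\
&\Inv_q(x,y)\land\Succ(x,z)\to\Inv_{q'}(z,y) &&\text{if }q\text{ increments counter 1},\\
&\Inv_q(x,y)\land\Zero(x)\to\Inv_{q'}(x,y) &&\text{if }q\text{ tests counter 1},\\
&\Inv_q(x,y)\land\Succ(z,x)\to\Inv_{q''}(z,y) &&\text{if }q\text{ tests counter 1},
\end{align*}
and of the symmetric clauses for counter 2.
\end{definition}

\begin{lemma}[Machine Lemma]\label{lem.machine}
Suppose that $M$ halts, and that $N\geq1$ bounds all counter values in its run.
\begin{enumerate}
\item Suppose that $M$ accepts. Let $\nu_0(x),\dots,\nu_N(x)$ be formulae in $x,\bar p$ which are pairwise incompatible over some frame class. Then $\Phi_M$ is valid over that class under an interpretation with
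\begin{gather*}
\Zero(x)=\nu_0(x),\qquad\Num(x)=\bigvee_{n\leq N}\nu_n(x),\\
\Succ(x,z)=\neg\nu_0(z)\land\bigwedge_{n<N}\big(\nu_n(x)\leftrightarrow\nu_{n+1}(z)\big).
\end{gather*}
\item Suppose that $M$ rejects and that $\Phi_M$ holds under a set interpretation. Fix values for $\bar p$, sets $H_0,\dots,H_N$ and a world $w\in\Zero(H_0)$. Then for some $n<N$ we have $w\in\Num(H_n)$ and $w\notin\Succ(H_n,H_{n+1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, interpret $\Inv_q(x,y)$ as the disjunction of $\nu_i(x)\land\nu_j(y)$ over the configurations $(q,i,j)$ of the run. The clauses in the first two lines are immediate. Suppose $\nu_i(x)\land\nu_j(y)$ is true, with $(q,i,j)$ in the run. If $q$ increments counter 1, then $i<N$, and $\Succ(x,z)$ gives $\nu_{i+1}(z)$. If $q$ tests counter 1, then $\Zero(x)$ gives $i=0$, while $\Succ(z,x)$ gives $i>0$ and $\nu_{i-1}(z)$. In each case we obtain the disjunct of the next configuration. Counter 2 is symmetric.

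For the second item, suppose there is no such $n$. We show $w\in\Inv_q(H_i,H_j)$ for each configuration $(q,i,j)$, by induction along the run. The start and the successful zero tests use $w\in\Zero(H_0)$. Whenever a counter moves between $n$ and $n+1$, in either direction, it has already had the value $n$. So $w\in\Num(H_n)$, hence $w\in\Succ(H_n,H_{n+1})$, and the relevant clause applies. The last configuration contradicts $\neg\Inv_{q_{\rm rej}}(x,y)$.\qed
\end{proof}

When $\C$ is not pretransitive, distances will serve as numbers. Otherwise we have to obtain numbers from the failure of local tabularity alone, and for this we need one more lemma.

Fix a finite non-empty tuple $\bar p$. Two worlds, possibly in different models, are \textit{$d$-equivalent} if they satisfy the same formulae in $\bar p$ of modal depth at most $d$. The equivalence classes are the \textit{$d$-types}. There are finitely many, and each is defined by a formula of depth at most $d$. Two worlds are $(d+1)$-equivalent iff they agree on $\bar p$ and their successors realize the same $d$-types~\cite{Blackburn}. For the use of such bisimulation arguments in the study of local tabularity, see~\cite{Shehtman}.

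\begin{lemma}[Path Lemma]\label{lem.path}
Let $d=N^2$. If $s$ and $t$ are $d$-equivalent but not $(d+1)$-equivalent, then some path starting at $s$ or at $t$ passes through more than $N$ different $d$-types.
\end{lemma}

\begin{proof}
Put $(s_d,t_d)=(s,t)$. Suppose that $j\geq1$ and that $s_j,t_j$ are $j$-equivalent but not $(j+1)$-equivalent. One of them has a successor which is $j$-equivalent to no successor of the other, although it is $(j-1)$-equivalent to one. This gives successors $s_{j-1},t_{j-1}$ which are $(j-1)$-equivalent but not $j$-equivalent.

For $0\leq j\leq d$, the pair of $d$-types of $s_j$ and $t_j$ determines $j$, as the greatest $l\leq d$ for which they are $l$-equivalent. So there are $N^2+1$ different pairs, and one of the two paths carries more than $N$ types.\qed
\end{proof}

\begin{theorem}[Undecidability of Restricted Problems]\label{th.aux}
If $\Log(\C)$ is not locally tabular, then solvability of restricted problems with at most four groups is undecidable. If moreover $\C$ is pretransitive, two groups suffice.
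\end{theorem}

\begin{proof}
In each of two cases we compute from $M$ a restricted problem which has a solution if $M$ accepts, and has none if $M$ rejects. For a halting machine, $N$ is as in Lemma~\ref{lem.machine}.

\medskip\noindent\textit{Case A: $\C$ is not pretransitive.} Let $\bar p$ be empty, and apply Lemma~\ref{lem.gen} to
\begin{align*}
\Phi=\Phi_M\land\big(x\to\Zero(x)\big)\land\big(\neg x\to\Succ(\Diamond x,x)\big).
\end{align*}

Suppose that $M$ accepts. Use Lemma~\ref{lem.machine} with $\nu_n(x)=\Diamond^nx\land\bigwedge_{i<n}\neg\Diamond^ix$. Where $x$ is false, $\nu_n(\Diamond x)$ and $\nu_{n+1}(x)$ agree. So $\Phi$ becomes valid on all frames, and the problem has a solution.

Suppose that $M$ rejects and the problem has a solution. Some frame in $\C$ has worlds $w,t$ such that a shortest path from $w$ to $t$ has length exactly $N$. Let $G$ consist of the worlds of this path, so that $\Phi$ holds under a set interpretation on $G$. Put $H_n=\Diamond^{N-n}\{t\}$, computed in $G$. Then $w\in H_0$, and for $n<N$ we have $w\notin H_{n+1}$ and $H_n=\Diamond H_{n+1}$. Thus $w\in\Zero(H_0)$, and $w\in\Succ(H_n,H_{n+1})$ for all $n<N$. This contradicts Lemma~\ref{lem.machine}.

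\medskip\noindent\textit{Case B: $\C$ is pretransitive.} Fix a finite tuple $\bar p$ in which there are infinitely many non-equivalent formulae. For every $d$, some two worlds in models over $\C$ are $d$-equivalent but not $(d+1)$-equivalent. For otherwise every formula in $\bar p$ of depth $d+1$, and by induction every formula in $\bar p$, would be equivalent to a disjunction of $d$-types.

Take two more function symbols $\Next$ and $\Def$, and write $\Lambda(x)$ for $\Next(x)\land\neg x$. Apply Lemma~\ref{lem.flat} to the conjunction $\Phi$ of $\Phi_M$ with
\begin{align}
&\Zero(\bot)\label{for.c1}\\
&\Num(x)\land\neg\blacksquare x\to\Succ(x,\Next(x))\label{for.c2}\\
&\Num(x)\land\blacksquare x\to\textstyle\bigwedge_{p\in\bar p}\Def(p)\label{for.c3}\\
&\Num(x)\land\blacksquare x\land\Def(y)\land\Def(z)\to\Def(\neg y)\land\Def(y\land z)\land\Def(\Box y)\label{for.c4}\\
&\Def(y)\to\blacksquare\big(\Lambda(x)\land y\to\blacksquare(\Lambda(x)\to y)\big).\label{for.c5}
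\end{align}
Informally, a solution counts by adding layers $\Lambda(x)$ to a set $x$. It may run out of worlds, but it must then certify that every path carries few types.

\smallskip\textit{Suppose that $M$ rejects} and that $\Phi^\iota\in\Log(\C)$. By Lemma~\ref{lem.path}, some model over $\C$ has a path, starting at a world $w$, which contains more than $N$ worlds pairwise distinguishable by formulae in $\bar p$. Work with the set interpretation induced by $\iota$ on its frame, keeping its values for $\bar p$. Put $H_0=\emptyset$ and $H_{i+1}=\Next(H_i)$.

By (\ref{for.c1}), (\ref{for.c2}) and Lemma~\ref{lem.machine}, there is $n<N$ with $w\in\Num(H_n)$ and $R^*(w)\subseteq H_n$. By (\ref{for.c3}) and (\ref{for.c4}), $\Def(A)$ is true at $w$ for every formula $A$ in $\bar p$. By (\ref{for.c5}), applied to $A$ and to $\neg A$, two worlds of the path which lie in the same layer $H_{i+1}\setminus H_i$ agree on every such $A$. But the layers with $i<n$ cover $R^*(w)$, and there are fewer than $N$ of them. This is a contradiction.

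\smallskip\textit{Suppose that $M$ accepts.} Put $d=N^2$, and let $\alpha_1,\dots,\alpha_k$ define the $d$-types. The index of a world is the $i$ such that it satisfies $\alpha_i$. Put
\begin{align*}
\mu_i(x)&=\blacklozenge(\neg x\land\alpha_i)\land\bigwedge_{j<i}\neg\blacklozenge(\neg x\land\alpha_j),\\
\Next(x)&=x\lor\bigvee_{i=1}^k\big(\alpha_i\land\blacksquare(\neg x\to\mu_i(x))\big),\\
\Def(y)&=\bigvee_{J\subseteq\{1,\dots,k\}}\blacksquare\Big(y\leftrightarrow\bigvee_{i\in J}\alpha_i\Big).
\end{align*}
Fix a model over $\C$, and identify formulae with their truth sets. For $t\notin x$, let $\mu(t)$ be the least index of a world in $R^*(t)\setminus x$. This number cannot decrease when we pass from $t$ to a world of $R^*(t)\setminus x$. A world $u\notin x$ lies in $\Lambda(x)$ iff $\mu(t)$ equals the index of $u$ for all $t\in R^*(u)\setminus x$. Two facts follow.
\begin{itemize}
\item[(a)] If $u,t\in\Lambda(x)$ and $t\in R^*(u)$, then $u$ and $t$ have the same $d$-type. Indeed, both have index $\mu(t)$.
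\item[(b)] If $R^*(w)\not\subseteq x$, then $\Lambda(x)$ meets $R^*(w)$. Indeed, choose $t\in R^*(w)\setminus x$ with $\mu(t)$ greatest, and then $u\in R^*(t)\setminus x$ of index $\mu(t)$. On $R^*(u)\setminus x$ the function $\mu$ is constantly $\mu(t)$, so $u\in\Lambda(x)$.
\end{itemize}
Fact (a) gives (\ref{for.c5}). Now put $\theta_0=\bot$, $\theta_{n+1}=\Next(\theta_n)$, and
\begin{align*}
\nu_0(x)=\blacksquare\neg x,\qquad\nu_{n+1}(x)=\blacksquare(x\leftrightarrow\theta_{n+1})\land\neg\blacksquare\theta_n.
\end{align*}
By (b), the sets $\theta_n\cap R^*(w)$ increase strictly until they exhaust $R^*(w)$. So $\nu_n(x)$ is true at $w$ iff $n$ is the least number such that $x$ and $\theta_n$ coincide on $R^*(w)$. In particular the $\nu_n$ are pairwise incompatible, and Lemma~\ref{lem.machine} interprets the remaining symbols so that $\Phi_M$ is valid over $\C$.

Formula (\ref{for.c1}) is clear. If $\nu_n(x)\land\neg\blacksquare x$ is true at $w$, then so is $\nu_{n+1}(\Next(x))$. Together with pairwise incompatibility, this gives (\ref{for.c2}). Formula (\ref{for.c3}) holds because each $p\in\bar p$ is a union of $d$-types.

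It remains to check (\ref{for.c4}). Let $\Num(x)\land\blacksquare x$ be true at $w$. Then $R^*(w)$ is covered by the $N$ layers $\Lambda(\theta_0),\dots,\Lambda(\theta_{N-1})$. By (a), each path in $R^*(w)$ carries at most $N$ different $d$-types. By Lemma~\ref{lem.path}, $d$-equivalent worlds of $R^*(w)$ are $(d+1)$-equivalent. Hence the unions of $d$-types in $R^*(w)$ are closed under $\Box$, as well as under $\neg$ and $\land$, which is what (\ref{for.c4}) requires. Thus $\Phi$ becomes valid over $\C$, and the problem has a solution.\qed
\end{proof}

\section{Substitution Problem: Case I (Deontic)}\label{sec.caseI}

We now express vocabularies by sequents. In Semantics I this needs some care, because a premise only controls a letter at the depths at which it occurs.

\begin{definition}[Vocabulary Sequent I]
For a group $\X$ with vocabulary $Q$, its vocabulary sequent is
\begin{align*}
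\{\blacksquare\delta p\mid p\in Q\}&\Rightarrow\bigwedge_{X\in\X}\delta X &&\text{if $\C$ is pretransitive,}\\
\{\delta p\mid p\in Q\}\cup\{\Box\delta X\mid X\in\X\}&\Rightarrow\bigwedge_{X\in\X}\delta X &&\text{otherwise.}
\end{align*}
\end{definition}

\begin{lemma}[Reduction I]\label{lem.redI}
Let $\C$ be pretransitive or taut. A restricted problem with formula $\Psi$ has a solution iff the system consisting of $\delta\Psi\Rightarrow\Psi$ and the vocabulary sequents of its groups has a solution under Semantics I.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.dec}, $\sigma$ solves $\delta\Psi\Rightarrow\Psi$ iff $\sigma\Psi\in\Log(\C)$. All formulae in a vocabulary sequent are classically valid, so by Lemma~\ref{lem.detour} their instances are $T$ wherever they are not $U$. Fix a group $\X$ with vocabulary $Q$.

Let $\C$ be pretransitive. The premises are $T$ at $s$ iff no letter of $Q$ is $U$ in $R^*(s)$. So $\sigma$ solves the sequent if it respects the vocabulary. If it does not, then making the letters of $Q$ everywhere $T$ and all other letters everywhere $U$ refutes the sequent.

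Let $\C$ be taut and not pretransitive. Suppose that a letter $p_0\notin Q$ occurs in some $\sigma X$ with $X\in\X$, and let $n$ be the least number of boxes above any such occurrence. Choose $sR^nt$ with no longer path from $s$ to $t$. Put $V(t,p_0)=U$, and let all other values be $T$. In the premises, $p_0$ occurs only under more than $n$ boxes. So at $s$ the premises are $T$, whereas the conclusion is $U$.

Conversely, suppose that $\sigma$ respects the vocabulary, and let $h$ bound the modal depths of the $\sigma X$. Replace each $\sigma X$, $X\in\X$, by the classically equivalent formula
\begin{align*}
\sigma X\land\bigwedge_{p\in Q}\bigwedge_{i\leq h}\Box^i\delta p.
\end{align*}
Now each $p\in Q$ occurs in the conclusion at the depths $0,\dots,h$, and in the premises at the depths $0,\dots,h+1$. No other letter occurs, so the sequent is valid. The groups are disjoint, so this can be done for all of them at once.\qed
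\end{proof}

Putting the pieces together, we obtain:

\begin{theorem}[Deontic Criterion]\label{th.I}
Let $\C$ be a non-empty frame class which is pretransitive or taut. Substitution Problem I over $\C$ is decidable iff $\Log(\C)$ is decidable and locally tabular. If $\Log(\C)$ is not locally tabular, the problem is undecidable already for systems of at most five sequents, and of three sequents when $\C$ is pretransitive.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem.dec}, Theorem~\ref{th.aux} and Lemma~\ref{lem.redI}.\qed
\end{proof}

\begin{remark}
By the theorem of Segerberg and Maksimova, the logic of a class of transitive frames is locally tabular iff the class has bounded depth, i.e., its strictly ascending chains of clusters have bounded length~\cite{Chagrov}. So the three-sequent problem is undecidable over the frames for S4, S4.3, K4 and GL, although in each case the two-valued problem is decidable~\cite{Rybakov,Jerabek}. Over the frames for S5 or KD45, the full problem is decidable. Taut classes include the class of all frames, and $\omega$ with the successor relation.
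\end{remark}

\section{Substitution Problem: Case II (Epistemic)}\label{sec.caseII}

In Semantics II, to understand a formula is to understand its letters at the current world. No assumption on the frames is therefore needed.

\begin{definition}[Vocabulary Sequent II]
For a group $\X$ with vocabulary $Q$, its vocabulary sequent is $\{\delta p\mid p\in Q\}\Rightarrow\bigwedge_{X\in\X}\delta X$.
\end{definition}

\begin{lemma}[Reduction II]\label{lem.redII}
A restricted problem with formula $\Psi$ has the same solutions as the system consisting of $\delta\Psi\Rightarrow\Psi$ and the vocabulary sequents of its groups, under Semantics II.
\end{lemma}

\begin{proof}
The first sequent is handled by Lemma~\ref{lem.dec}. If $\sigma$ respects the vocabulary $Q$ of a group, it solves the vocabulary sequent by Lemma~\ref{lem.detour}. Otherwise, make the letters of $Q$ everywhere $T$ and all other letters everywhere $U$. This is a model--II in which the premises are $T$ and the conclusion is $U$.\qed
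\end{proof}

This yields the complete classification:

\begin{theorem}[Epistemic Criterion]\label{th.II}
Let $\C$ be any non-empty frame class. Substitution Problem II over $\C$ is decidable iff $\Log(\C)$ is decidable and locally tabular. If $\Log(\C)$ is not locally tabular, the problem is undecidable already for systems of at most five sequents, and of three sequents when $\C$ is pretransitive.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem.dec}, Theorem~\ref{th.aux} and Lemma~\ref{lem.redII}.\qed
\end{proof}

\begin{remark}
Consider rules which pass from finitely many sequents to a sequent, with unknowns as schematic formulae and letters as parameters. Such a rule is admissible if every solution of its premises solves its conclusion. A system has no solution iff the rule leading from it to the invalid sequent $\emptyset\Rightarrow p$ is admissible. Hence admissibility with parameters is undecidable in all the undecidable cases of Theorems~\ref{th.I} and~\ref{th.II}, and in particular for both S4 logics of~\cite{Wang}.
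\end{remark}

\section{Conclusions and Future Work}\label{sec.con}

The four-valued detour shows that checking a three-valued sequent is no harder than checking a two-valued formula. Solving for unknown formulae behaves differently, because sequents can prescribe their vocabularies. In the epistemic case this makes the problem undecidable over every frame class whose logic is not locally tabular. In the deontic case the same holds over pretransitive and taut classes.

The remaining deontic classes are not classified here. The class of all reflexive frames is a typical example: it is not pretransitive, and $\Box\delta X\Rightarrow\delta X$ is valid on it, so our second vocabulary sequent restricts nothing. We have also not tried to minimize the numbers three and five, and our reductions rely on letters as parameters. The complexity of the locally tabular cases is a further question.

\end{document}
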